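# Blind Identification of Multiple Graph Filters on an Unknown Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several polynomial filters on one graph are driven by a common input, and only their outputs are observed. We show that the outputs determine the graph itself, together with its weights, the input, and the orders and coefficients of all filters. For a sufficiently large connected graph of in-degree at most $k$ (degeneracy at most $k$, if undirected) and generic parameters, $k+3$ outputs suffice: up to unavoidable rescalings and a shift, the true system is their unique most parsimonious explanation in the class considered. This number depends neither on the size of the graph nor on the filter orders, which may grow linearly with that size. It is sharp, since $k+2$ outputs do not suffice. Recovery is stable under small noise. We also prove that $k+4$ snapshots of a single process, taken at unknown times, identify both the process and its network.

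## I. Introduction

A linear diffusion on a network can be written as a graph filter, that is, a polynomial in a sparse matrix called the graph shift operator (GSO). Its output depends on the network, the filter and the input, and often none of the three is observed.

Zhu, Iglesias, Marques and Segarra [1] studied several filters that share one unknown input. Extending classical blind multi-channel identification [2], they showed that cross relations between the outputs determine the filters when the GSO is known. They listed the joint recovery of the topology and the processes as a direction for future research.

Existing approaches to an unknown topology use additional information. The methods in [3]–[5] rely on output covariances generated by many independent white inputs, and [6] uses several input ensembles with known covariances. In [7], the inputs and the edge set are given. A sparse matrix with known pattern can be recovered from a number of matrix-vector products proportional to the degeneracy of the pattern [8], and [9] gives a zero-one law for identifying linearly parameterized systems from a known input and its response.

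However, a common input provides no ensemble to average over and no input-output pair. Moreover, a long filter is usually a dense matrix, so no output need be a sparse transform of the others. We prove that a constant number of outputs nevertheless determines the whole system. To our knowledge, this is the first such guarantee with the edges, weights, filters and input all unknown.

*Contributions and paper organization:* Section II states the problem. Section III proves that $k+3$ outputs suffice (Theorem 1), that $k+2$ do not (Theorem 2), and that recovery is stable (Theorem 3). For example, large trees of bounded degree require exactly four outputs. On a digraph with all in-degrees equal to $k$, the GSO and the input alone contain $(k+2)N$ unknowns. Thus, not knowing the edges, the filters and their orders costs at most one additional signal. Section IV treats a single process sampled at unknown times, and Section V concludes. The two main technical proofs are in the appendices.

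The comparison of tangent spaces used below is borrowed from generic global rigidity. It is due to Connelly [10]; the subspace $\mathcal C(T)$ plays the role of the shared stress kernel in [11], and varieties of different graphs are compared as in [12]. The conditions in Appendix A resemble the modifications of normal bundles in [13]. No result of these four papers is needed.

*Notation:* $\mathcal P_L$ is the space of polynomials in $z$ of degree less than $L$. Primes denote derivatives, and hats denote competing solutions. The standard basis vectors and matrices are $e_i$ and $E_{ij}$. Subscripts by index sets denote subvectors and submatrices. Orthogonality refers to the bilinear form $u^\top v$.

## II. Preliminaries and Problem Formulation

### A. Graphs, Shifts and Krylov Subspaces

Graphs have node set $\{1,\dots,N\}$ and are either all directed or all undirected. As in [1], a GSO on a graph $G$ with edge set $\mathcal E$ is a matrix $S$ with $S_{ij}=0$ unless $i=j$ or $j\to i$ is an edge. In the undirected setting $S$ is symmetric. The GSOs form a linear space $\mathcal S_G$ of dimension $N+|\mathcal E|$.

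The *width* of a directed graph is its largest in-degree. The width of an undirected graph is its degeneracy: the least $k$ for which the nodes can be ordered so that each has at most $k$ earlier neighbors. Trees have width one, and planar graphs have width at most five.

Fix integers $1\le k\le\Delta$. Put $d=k$ in the directed setting and $d=2k$ in the undirected one, and fix a bound $Q\ge d+3$ on the filter orders. A graph is *admissible* if it is (strongly) connected, its width is at most $k$, and its (out-)degrees are at most $\Delta$. Throughout, we assume that

$$N\ \ge\ 12\,(k+1)^2(\Delta+1)\,Q. \tag{1}$$

The Krylov subspace of order $L$ is $\mathcal K_L(S,x)=\{q(S)x:q\in\mathcal P_L\}$.

### B. Generic Points and Degenerations

A parameter vector is *generic* if its free entries are algebraically independent over $\mathbb Q$. This holds almost surely under any distribution with a density. For generic $(S,x)$ and $L\le N$, any $L$ rows of $[x,Sx,\dots,S^{L-1}x]$ are independent, because this matrix specializes to a Vandermonde matrix. In particular, $q\mapsto q(S)x$ is injective on $\mathcal P_N$.

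We use three standard facts [14]–[16].

**F1.** A first-order statement built from polynomial equations over $\mathbb Q$ has the same truth value at all generic points, over all algebraically closed fields of characteristic zero. This follows from quantifier elimination.

**F2.** Let $\Phi$ be a polynomial map over $\mathbb Q$, and let $X$ be the Zariski closure of its complex image. Then $X$ is irreducible and defined over $\mathbb Q$, and the image contains a dense open subset of $X$ defined over $\mathbb Q$. At generic $\theta$, the differential $d\Phi$ has maximal rank. This rank equals $\dim X=\operatorname{trdeg}\mathbb Q(\Phi(\theta))$, and the image of $d\Phi$ is the tangent space of $X$ at $\Phi(\theta)$.

**F3.** The field $\mathbb F$ of complex Puiseux series in $\epsilon$ is algebraically closed. Write $\operatorname{val}$ for the lowest exponent, with $\operatorname{val}0=\infty$. An array is *integral* if its entries have nonnegative valuation. Its *reduction*, denoted by a bar, is its value at $\epsilon=0$. The reductions of the integral vectors in a subspace $V\subseteq\mathbb F^n$ form a subspace $\bar V\subseteq\mathbb C^n$ of the same dimension.

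The next lemma says that a few unknown numbers cannot be tuned to many neighborhoods at once.

**Lemma 1.** *Let $\lambda_1,\dots,\lambda_N\in\mathbb C$ be algebraically independent over $\mathbb Q$. Let $J_i\subseteq\{1,\dots,N\}$ be sets such that each index lies in at most $\Delta+1$ of them. If a field $F\subset\mathbb C$ is generated over $\mathbb Q$ by $\tau$ numbers, then $(\lambda_j)_{j\in J_i}$ is algebraically independent over $F$ for all but at most $(\Delta+1)\tau$ values of $i$.*

*Proof.* Choose a transcendence basis of $F(\lambda_1,\dots,\lambda_N)$ over $F$ among the $\lambda_j$. It omits at most $\tau$ indices, and at most $(\Delta+1)\tau$ sets contain an omitted index. ∎

### C. Problem Formulation

The unknown is $\theta=(S,x,p_1,\dots,p_M)$, and the observation is

$$Y=\Phi(\theta):=[\,p_1(S)x,\ \dots,\ p_M(S)x\,]. \tag{2}$$

A *model* consists of an admissible graph $G$ and orders $1\le L_m\le Q$. Its parameters satisfy $S\in\mathcal S_G$ and $p_m\in\mathcal Q_m$, where the spaces $\mathcal Q_m$ describe one of the two scenarios of [1].

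- **Type I (multiple processes):** $\mathcal Q_m=\mathcal P_{L_m}$.
- **Type II (single process):** one observes $\sum_{l<L_m}h_lS^lx$ for $L_1<\dots<L_M$. Taking successive differences gives (2) with $\mathcal Q_m=\operatorname{span}\{z^l:L_{m-1}\le l<L_m\}$ and $L_0=0$.

The *size* of a model is its number of edges and filter coefficients, $|\mathcal E|+\sum_m\dim\mathcal Q_m$. Its number of parameters $n$ is the size plus $2N$.

**Problem 1.** *Given $Y$ and the type, find a model of smallest size, and parameters in it, that reproduce $Y$.*

For $ac\neq0$, the outputs are unchanged by

$$(S,\ x,\ p_m(z))\ \longmapsto\ \big(aS+bI,\ cx,\ c^{-1}p_m((z-b)/a)\big), \tag{3}$$

where $b=0$ in type II. We call such parameters *equivalent*. Equivalence preserves the edges, the ratios of edge weights and the orders. Generic equivalence classes have dimension $r=3$ in type I and $r=2$ in type II, so $\operatorname{rank}d\Phi\le n-r$ everywhere.

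We call $\theta$ *identifiable* if every real or complex $\hat\theta$ that reproduces $Y$ in a model of no greater size has the same model and is equivalent to $\theta$. No genericity is required of $\hat\theta$.

## III. Joint Identification of the Graph and Multiple Network Processes

### A. Exact Outputs

When the filters are long, their outputs span only a small part of a Krylov subspace. We first recover the whole subspace from $T:=\operatorname{Im}d\Phi$. For a space $T$ of $N\times M$ matrices, define

$$\mathcal C(T):=\{v:\ ve_m^\top\in T\text{ for } m=1,\dots,M\}.$$

**Proposition 1.** *Let $M=k+3$ and let $G$ be admissible. Let the spaces $\mathcal Q_m\subseteq\mathcal P_Q$ be either of type I, or spanned by disjoint nonempty blocks of consecutive monomials (also called type II). Assume that generic $p_1,\dots,p_M$ are linearly independent. Then, at generic $\theta$:*

*i) The kernel of $d\Phi$ has dimension $r$, so it is the tangent space of the equivalence class.*

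*ii) In type I, $\mathcal C(T)=\mathcal K_{L_{\min}}(S,x)$, where $L_{\min}=\min_mL_m$.*

*Proof.* See Appendix A. ∎

Next, all competing solutions share the space $T$.

**Proposition 2.** *Let $\theta$ be generic, with $\dim\ker d\Phi=r$ and $\operatorname{rank}Y\ge2$. Suppose that $Y$ lies in the variety $\hat X$ of a model of no greater size. Then $\hat X=X$, and $\hat\Phi(\hat\theta)=Y$ has a complex solution. Every solution is equivalent to a generic one, at which $\hat T=T$.*

*Proof.* A polynomial over $\mathbb Q$ that vanishes on $\hat X$ vanishes at $\Phi(\theta)$, and hence on all of $X$. Thus $X\subseteq\hat X$. Since $\dim X=n-r\ge\hat n-r\ge\dim\hat X$, we get $X=\hat X$ and $n=\hat n$. The point $Y$ lies on no proper subvariety of $X$ defined over $\mathbb Q$, so a solution exists by F2.

Let $\hat\theta$ be any solution. Apply (3) with constants that are algebraically independent over $\mathbb Q(\hat\theta)$, keeping $b=0$ in type II. Since $\operatorname{rank}Y\geq2$, the matrix $\hat S$ is not scalar and $\hat x\ne0$. The transformed vector therefore has transcendence degree $r$ over $\mathbb Q(\hat\theta)$, and at least $r$ over the subfield $\mathbb Q(Y)$. As $\operatorname{trdeg}\mathbb Q(Y)=n-r$, it is generic. By F2, both $T$ and $\hat T$ are the tangent space of $X$ at $Y$. ∎

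Finally, one Krylov subspace, given without a distinguished basis, determines a sparse matrix.

**Proposition 3.** *Let $G$ and $\hat G$ be admissible, let $d+3\le L\le Q$, and let $(S,x)$ be generic on $G$. If $\hat S\in\mathcal S_{\hat G}$ and $\mathcal K_L(\hat S,\hat x)=\mathcal K_L(S,x)$, then $\hat S=aS+bI$ and $\hat x=cx$ with $ac\ne0$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *In a model of type I, every generic $\theta$ is identifiable if:*

*i) $M=k+3$, and*

*ii) $L_m\ge d+3$ for all $m$.*

*Proof.* Since $L_m\ge M$, the filters are linearly independent and $Y$ has rank $M$. Let $\hat\theta$ reproduce $Y$ in a model of no greater size. By Propositions 1 and 2, we may assume that $\hat\theta$ is generic and that $\hat T=T$. Its filters are independent because $Y$ has rank $M$. Applying Proposition 1 to both models gives

$$\mathcal K_{\hat L_{\min}}(\hat S,\hat x)=\mathcal C(T)=\mathcal K_{L_{\min}}(S,x).$$

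Comparing dimensions, $\hat L_{\min}=L_{\min}$. Proposition 3 yields $\hat S=aS+bI$ and $\hat x=cx$. Injectivity of $q\mapsto q(S)x$ then gives $p_m(z)=c\,\hat p_m(az+b)$, so the parameters are equivalent. Each is generic in its model, so the graphs and orders coincide. ∎

If more outputs are available, any $k+3$ of them that satisfy ii) can be used. The remaining filters then follow from linear equations.

**Theorem 2.** *In a model of type I, no generic $\theta$ is identifiable if*

$$|\mathcal E|+\sum_{m}L_m-3>(M-2)N. \tag{4}$$

*When all $L_m\ge k+3$, this holds for every $M\le k+2$ if:*

*i) $G$ is directed and all its in-degrees equal $k$, or*

*ii) $G$ is undirected and has $kN-\binom{k+1}{2}$ edges, the maximum for width $k$.*

*Proof.* The rank of $d\Phi$ is constant near $\theta$ and is at most $MN$. The fiber through $\theta$ is therefore locally a manifold of dimension at least $n-MN$. Under (4), this exceeds the dimension three of an equivalence class. In cases i) and ii), inequality (4) follows from $(k+2)(k+3)>\binom{k+1}2+3$ if $M=k+2$, and from (1) if $M<k+2$. ∎

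Case ii) includes trees ($k=1$) and $k$th powers of paths. Hence $k+3$ is the exact threshold for every $k$ in both settings, provided that $\Delta\ge2k$ in the undirected one. For $M=k+3$ in case i), identifiability requires $N\ge\sum_mL_m-3$. Thus the linear dependence on $Q$ in (1) is also necessary.

Some restriction on out-degrees is needed as well. If a node $j$ points to all other nodes, then $S+t\,xe_j^\top$ is a GSO on the same graph and generates the same Krylov subspaces from $x$. No number of outputs then identifies $S$.

Theorem 1 also covers several constrained shifts, including those of DeGroot opinion dynamics and directed consensus.

**Corollary 1.** *Under conditions i) and ii) of Theorem 1, almost every $\theta$ is identifiable when $S$ is restricted to one of the following families:*

*i) row-stochastic matrices on a directed graph, with self-loops;*

*ii) Laplacians with positive weights on a directed graph;*

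*iii) normalized adjacency matrices $D^{-1/2}WD^{-1/2}$ of an undirected graph with weighted self-loops, where $D=\operatorname{diag}(W\mathbf 1)$.*

*Proof.* Identifiability is invariant under (3). In the directed setting it is also invariant under $(S,x)\mapsto(DSD^{-1},Dx)$ for positive diagonal $D$. Let $S\in\mathcal S_G$ have positive free entries, Perron eigenvalue $a$ and Perron vector $u$, and put $U=\operatorname{diag}(u)$. Then $P=a^{-1}U^{-1}SU$ is row-stochastic and $I-P$ is a Laplacian. If $S$ is symmetric, $S/a$ is the normalization of $W=USU$.

Thus, transforming each family gives an analytic map on a connected domain whose image contains an open set of parameters. No nonzero polynomial vanishes on that image, so almost every transformed point is generic. Theorem 1 and Fubini's theorem give the result. ∎

### B. Noisy Outputs

Suppose that $\|\tilde Y-Y\|_F\le\sigma$. We take $\hat\theta$ in a model of smallest size subject to $\|\hat\Phi(\hat\theta)-\tilde Y\|_F\le\sigma$. Let $\theta^\circ$ be the representative of $\theta$ with $S_{11}=0$, $S_{22}=1$ and $x_1=1$.

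**Theorem 3.** *For every $\theta$ as in Theorem 1, there are $\sigma_0,C>0$ such that, whenever $\sigma\le\sigma_0$, every such $\hat\theta$ has exactly the true graph and orders, and $\|\hat\theta^\circ-\theta^\circ\|_2\le C\sigma$.*

*Proof.* By Proposition 2 and Theorem 1, $Y$ lies outside the variety of every other model of no greater size. These are finitely many closed sets, and $\|\hat\Phi(\hat\theta)-Y\|_F\le2\sigma$. For small $\sigma$, the selected model is therefore the true one.

Every field automorphism of $\mathbb C$ that fixes $Y$ maps $\theta$ to another solution, and so fixes $\theta^\circ$ by Theorem 1. Hence the entries of $\theta^\circ$ lie in $\mathbb Q(Y)$. Write $\theta^\circ=R(Y)/\rho(Y)$, with $R$ and $\rho$ polynomial over $\mathbb Q$ and $\rho(Y)\ne0$. By genericity, this is an identity of rational functions of $\theta$. In particular, for the corresponding blocks of $R$,

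$$\rho(\Phi)\,(S-S_{11}I)=(S_{22}-S_{11})R_S(\Phi),\qquad \rho(\Phi)\,x=x_1R_x(\Phi)$$

at all parameters. If $\Phi(\hat\theta)$ is close to $Y$, it has rank $M$ and $\rho$ does not vanish there. Then $\hat S$ is not scalar and $\hat x\neq0$, which forces $\hat S_{22}\ne\hat S_{11}$ and $\hat x_1\ne0$. Thus $\hat\theta^\circ$ exists and equals $(R/\rho)(\Phi(\hat\theta))$. The claim follows because $R/\rho$ is Lipschitz near $Y$. ∎

## IV. Identification from a Single Network Process

For snapshots of one process, the orders $L_m$ are the unknown sampling times. The differenced filters involve disjoint sets of powers of $S$, so we recover the Krylov subspace one block at a time.

**Theorem 4.** *In a model of type II, every generic $\theta$ is identifiable if:*

*i) $M=k+4$, and*

*ii) $L_M\ge d+3$.*

*Proof.* Consider a generic point of any type II model with $M=k+4$, and suppose that $d\Phi(\dot\theta)=ve_m^\top$. Delete the $m$th filter and apply Proposition 1 i). After subtracting a tangent vector of the equivalence class, $\dot\theta$ changes only $p_m$, say by $q\in\mathcal Q_m$, and $v=q(S)x$. Taking $v=0$ shows that $\dim\ker d\Phi=2$. Conversely, every such $q$ occurs, so

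$$\sum_{m=1}^M\{v:ve_m^\top\in T\}=\mathcal K_{L_M}(S,x). \tag{5}$$

By Proposition 2, a competing solution may be taken generic with $\hat T=T$. Applying (5) to both models gives $\hat L_M=L_M$ and equal Krylov subspaces. Proposition 3 then gives $\hat S=aS+bI$ and $\hat x=cx$, whence $p_m(z)=c\,\hat p_m(az+b)$.

Both $\hat p_2$ and $\hat p_3$ vanish at zero, so $-b/a$ is a common root of $p_2$ and $p_3$. Generic $p_2,p_3$ have no common nonzero root, so $b=0$. The parameters are equivalent, and the models coincide by genericity. ∎

The proof of Theorem 3 carries over with the normalization $S_{22}=x_1=1$. The count in Theorem 2 shows that $k+2$ snapshots fail when all in-degrees equal $k$. Theorem 4 is therefore within one snapshot of optimal.

## V. Conclusions

A common input ties the outputs of graph filters together strongly enough to reveal the graph. For width $k$, the sharp number of outputs is $k+3$, and $k+4$ snapshots of a single process suffice. These are identifiability results: they provide no efficient algorithm, and the constants in Theorem 3 are not quantified. Questions left open include: i) polynomial-time recovery with explicit noise bounds; ii) undirected combinatorial Laplacians and adjacency matrices with zero diagonal, which are not generic in $\mathcal S_G$; and iii) whether $k+3$ snapshots of a single process suffice.

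## Appendix A: Proof of Proposition 1

It suffices to find one point over $\mathbb F$ at which $\dim T=n-r$ and, in type I, $\dim\mathcal C(T)\le L_{\min}$. Indeed, at a point of rank $n-r$, the linear system $d\Phi(\dot\theta_m)=ve_m^\top$, $1\le m\le M$, has nullity $\dim\mathcal C(T)+Mr$. Nullities are smallest at generic points, and varying the filters shows that $\mathcal K_{L_{\min}}(S,x)\subseteq\mathcal C(T)$.

*Step 1: Choice of the filters.* Write $\mathbf p=(p_1,\dots,p_M)^\top$. Let $\Omega=\mathbb C$ in type I and $\Omega=\mathbb C\setminus\{0\}$ in type II.

For $z_0\in\Omega$ and $(s:t)\in\mathbb P^1$, the functional $q\mapsto sq(z_0)+tq'(z_0)$ annihilates at most one $\mathcal Q_m$. In type I, it cannot annihilate both $1$ and $z$, and at most one order equals one. In type II, it cannot annihilate two distinct monomials. Thus $s\mathbf p(z_0)+t\mathbf p'(z_0)=0$ imposes at least $M-1\ge3$ conditions on $\mathbf p$, whereas $(z_0,s:t)$ has only two parameters.

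We can therefore fix $\mathbf p$ with rational coefficients such that $\mathbf p(z)$ and $\mathbf p'(z)$ are independent for every $z\in\Omega$. We also impose three nonempty open conditions: the $p_m$ are independent, all their permitted coefficients are nonzero, and $W_{ml}=p_mp_l'-p_lp_m'$ has degree $2\deg p_m-2$ whenever $m\ne l$ and $\deg p_m=\deg p_l$. For unequal degrees, $\deg W_{ml}=\deg p_m+\deg p_l-1$.

Call a polynomial vector $\mathbf q$ *tangential* if $\mathbf q=\alpha\mathbf p+\beta\mathbf p'$ pointwise on $\Omega$. Then $\alpha$ and $\beta$ are rational functions without poles in $\Omega$, and

$$\beta\,W_{ml}=p_mq_l-p_lq_m. \tag{6}$$

Suppose that $q_m\in\mathcal Q_m$ and $q_l\in\mathcal Q_l$. In type I, (6) gives $\deg\beta\le2$, and $\deg\beta\le1$ if $L_m\ne L_l$. In type II, comparing both degrees and orders of vanishing at zero gives $\beta\in\mathbb Cz$. If $\beta=0$, the same comparison makes $\alpha$ constant. Hence the tangential vectors in $\prod_m\mathcal Q_m$ form a space of dimension at most $r$. The exception is type I with all orders equal, where the bound is $r+1$.

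Fix algebraically independent $\lambda_1,\dots,\lambda_N\in\mathbb C$. We will use the following property.

**(H)** Any collection of at most $M$ vectors, consisting of values $\mathbf p(\lambda_j)$ at distinct nodes and derivatives $\mathbf p'(\lambda_j)$ at some of these nodes, is independent.

To see this, add one node at a time. Modulo the earlier vectors, $\mathbf p$ still has linearly independent coordinates. Those coordinates and their pairwise Wronskians are nonzero polynomials over a field over which the new $\lambda_j$ is transcendental.

*Step 2: Choice of the shift.* In the directed setting, put $\mathcal A=\mathcal S_G$, associate $E_{ij}$ with the ordered pair $j\to i$, and let $J_i$ consist of $i$ and its in-neighbors.

In the undirected setting, number the nodes so that each has at most $k$ earlier neighbors, and let $J_i$ consist of $i$ and those neighbors. Change coordinates by $D=\operatorname{diag}(\epsilon,\dots,\epsilon^N)$, which does not affect the dimensions in question, and put $\mathcal A=D^{-1}\mathcal S_GD$. Associate with the pair $j<i$ the matrix

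$$E_{ij}+\epsilon^{2(i-j)}E_{ji}=\epsilon^{i-j}D^{-1}(E_{ij}+E_{ji})D.$$

In both settings, the $E_{ii}$ and the matrices associated with edges form an integral basis of $\mathcal A$. It reduces to $\{E_{ij}:j\in J_i\}$. We have $|J_i|\le k+1$, and the sets $J_i$ satisfy the hypothesis of Lemma 1.

Some node has at most $k$ (in-)neighbors, and at most $1+k+k\Delta<N$ nodes reach it within two steps. Hence $G$ contains a shortest path $w_0,w_1,w_2,w_3$. Let $F_{st}$ be the matrix associated with the pair $(w_s,w_t)$, and set

$$x=\mathbf 1,\qquad S=\operatorname{diag}(\lambda)+t_1F_{01}+t_2F_{12}+t_3F_{23}.$$

Modulo $\mathcal A$, we have $S^2\equiv c_1t_1t_2F_{02}+c_2t_2t_3F_{13}$, with nonzero $c_1,c_2$ that do not depend on the $t_s$. Choose nonzero $t_s$ of positive valuation with $c_1t_1=c_2t_3$. Then $\bar S=\operatorname{diag}(\lambda)$ and

$$\mathcal A+\mathbb FS^2=\mathcal A\oplus\mathbb FB,\qquad B:=F_{02}+F_{13}.$$

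Here $\bar B=E_{i_1l_1}+E_{i_2l_2}$, with $i_1\ne i_2$ and $l_s\notin J_{i_s}$. Call the nodes other than $i_1,i_2$ *ordinary*.

*Step 3: The rank.* Extend $d\Phi$ to a linear map $\Psi(A,u,\mathbf q)$ by allowing the variation $A$ of the shift to range over $\mathcal A\oplus\mathbb FB$. Here $u$ and $\mathbf q$ are the variations of $x$ and $\mathbf p$. The domain has dimension $n+1$. The image is $T^+=T+\mathbb FZ$, where $Z$ has columns $S^2p_m'(S)x$.

The map $\Psi$ is integral in the chosen basis. By the divided-difference formula for the derivative of a matrix polynomial, row $i$ of $\bar\Psi(A,u,\mathbf q)$ is

$$\mathbf q(\lambda_i)+u_i\mathbf p(\lambda_i)+A_{ii}\mathbf p'(\lambda_i)+\sum_{j\ne i}A_{ij}\frac{\mathbf p(\lambda_i)-\mathbf p(\lambda_j)}{\lambda_i-\lambda_j}. \tag{7}$$

At an ordinary node, all terms after the first belong to

$$V_i:=\operatorname{span}\big(\mathbf p'(\lambda_i),\ \mathbf p(\lambda_j):j\in J_i\big),\qquad\dim V_i\le M-1.$$

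Define a polynomial vector $\mathbf n(z;z_1,\dots,z_k)$ by

$$\mathbf w^\top\mathbf n=\det[\mathbf w,\mathbf p(z),\mathbf p'(z),\mathbf p(z_1),\dots,\mathbf p(z_k)].$$

For fixed $z\in\Omega$, its values span $\mathcal N_z:=\{\mathbf p(z),\mathbf p'(z)\}^\perp$. Indeed, complete $\mathbf p(z),\mathbf p'(z)$ to a basis with $k+1$ values of $\mathbf p$, and omit these one at a time.

Lemma 1 has the following consequence.

**(G)** Let $P(z,\mathbf w)$ be a polynomial over a field generated by at most $2MQ$ complex numbers. If $P(\lambda_i,\mathbf w)=0$ for all ordinary $i$ and all $\mathbf w\in V_i^\perp$, then $P(z,\mathbf n(z;z_1,\dots,z_k))$ vanishes identically.

In fact, $N-2>2MQ(\Delta+1)$ by (1), so some ordinary $i$ has $(\lambda_j)_{j\in J_i}$ algebraically independent over that field. Substitute $\lambda_i$ for $z$ and the other $\lambda_j$, $j\in J_i$, for the first $|J_i|-1$ variables $z_s$. For all values of the remaining variables, $\mathbf n\in V_i^\perp$ and the polynomial vanishes. Algebraic independence proves (G).

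Now let $(A,u,\mathbf q)\in\ker\bar\Psi$. Applying (G) to $\mathbf w^\top\mathbf q(z)$ shows that $\mathbf q$ is tangential. If $\mathbf q=0$, then (7) and (H) give $A=0$ and $u=0$, since even rows $i_1$ and $i_2$ involve at most $k+3$ vectors.

Unless all orders are equal in type I, Step 1 gives $\operatorname{rank}\bar\Psi\ge n+1-r$. Since

$$\operatorname{rank}\bar\Psi\le\dim T^+\le\dim T+1\le n+1-r,$$

we obtain $\dim T=n-r$ and $Z\notin T$.

If all orders equal $L$, write

$$z^2p_m'=\big(z^2p_m'-(L-1)zp_m\big)+(L-1)zp_m. \tag{8}$$

The first term lies in $\mathcal P_L$, and the second corresponds to the input variation $(L-1)Sx$. Hence $Z\in T$, and $\dim T\ge\operatorname{rank}\bar\Psi\ge n-r$.

This proves i). In both cases $\Psi$ and $\bar\Psi$ have equal rank, so $\overline{T^+}=\operatorname{Im}\bar\Psi$.

*Step 4: The space $\mathcal C(T)$.* Assume type I, with $L_1=L_{\min}$, and let $v\in\overline{\mathcal C(T^+)}$. For each $m$, write $ve_m^\top=\bar\Psi(A_m,u_m,\mathbf q_m)$. Let $R(z)$ be the matrix with rows $\mathbf q_m(z)^\top$, and let $\mathbf t$ collect the coefficients of $\bar B$ in the $A_m$. By (7),

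$$v_i\mathbf w=R(\lambda_i)\mathbf w+(\boldsymbol\xi_i^\top\mathbf w)\,\mathbf t\qquad\text{for all }\mathbf w\in V_i^\perp. \tag{9}$$

Here $\boldsymbol\xi_i=0$ at ordinary nodes, and $\boldsymbol\xi_{i_s}$ is the divided difference of $\mathbf p$ at $\lambda_{i_s},\lambda_{l_s}$.

Each $2\times2$ minor of $[\mathbf w,R(z)\mathbf w]$ involves only two of the $\mathbf q_m$. By (G), every nonzero value of $\mathbf n(z;\cdot)$ is an eigenvector of $R(z)$. For fixed $z$, the space $\mathbb C^k$ is irreducible and there are finitely many eigenspaces, so all these values lie in one of them. Thus $R(z)$ acts on $\mathcal N_z$ as a scalar $f(z)$.

Near any $z\in\mathbb C$, we can write $f=\mathbf q_m^\top\mathbf n/n_m$ with a nonzero denominator by fixing suitable $m,z_1,\dots,z_k$. Hence $f$ is a rational function without poles, that is, a polynomial. Since $0\ne V_i^\perp\subseteq\mathcal N_{\lambda_i}$, equation (9) becomes

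$$(v_i-f(\lambda_i))\,\mathbf w=(\boldsymbol\xi_i^\top\mathbf w)\,\mathbf t.$$

By (H), $\boldsymbol\xi_{i_s}\notin V_{i_s}$ and $V_{i_2}\not\subseteq V_{i_1}$. We can therefore choose nonparallel vectors $\mathbf w_s\in V_{i_s}^\perp$ with $\boldsymbol\xi_{i_s}^\top\mathbf w_s\neq0$. The vector $\mathbf t$ is a multiple of both, so $\mathbf t=0$. Consequently, $v_i=f(\lambda_i)$ at every node.

It remains to bound $\deg f$. The vector $\mathbf q_1-fe_1$ is orthogonal to $\mathcal N_z$, so it equals $\alpha\mathbf p+\beta\mathbf p'$. Its entries with $m\ge2$ lie in $\mathcal P_{L_m}$. Hence $\deg\beta\le2$ by (6), and $\deg\alpha\le\max(0,\deg\beta-1)$.

If $\deg\beta\le1$, the first entry shows that $f\in\mathcal P_{L_1}$. If $\deg\beta=2$, then $L_2=\dots=L_M$ and $f\in\mathcal P_{L_1+1}$. If in addition $L_1=L_2$, the leading terms of $\alpha p_1$ and $\beta p_1'$ cancel, as they do for $p_2$, and again $f\in\mathcal P_{L_1}$.

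Thus $\dim\mathcal C(T^+)\le L_1$, except when $L_1<L_2=\dots=L_M=:L$, where the bound is $L_1+1$. In that case, (8) shows that $Z$ is congruent modulo $T$ to a nonzero multiple of $S^{L_1}xe_1^\top$. Also $S^{L_1}xe_m^\top\in T$ for $m\geq2$. Since $Z\notin T$, we get $S^{L_1}x\in\mathcal C(T^+)\setminus\mathcal C(T)$. In all cases $\dim\mathcal C(T)\le L_1$, which proves ii). ∎

## Appendix B: Proof of Proposition 3

Steps 1–3 show that $\hat x=cx$ and that $\hat S$ agrees with some $aS+bI$ on $\mathcal K_{L-1}(S,x)$, where $ac\ne0$. By F1, it suffices to prove this at one generic point over $\mathbb F$.

Number the edges of $G$ by $e=1,2,\dots$. Give $S$ diagonal entries $\lambda_i$ and edge weights $\omega_e\epsilon^{\nu_e}$, where $\nu_e=1+2^{-e}$. Take all $\lambda_i,\omega_e,x_i\in\mathbb C$ algebraically independent. For a polynomial $u$, put $\kappa(u)=u(S)x$. If $u$ is integral, the $i$th entry $\kappa_i(u)$ reduces to $x_i\bar u(\lambda_i)$.

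Let $J_i$ now consist of $i$ and all its (in-)neighbors in $\hat G$. Call $i$ *light* if $|J_i|\le d+1$. In the directed setting, all nodes are light. In the undirected one, the degrees sum to less than $2kN$, so at least $N/(2k+1)$ nodes are light. Put $K_0=2(d+2)(Q+1)(\Delta+1)$. By (1), $d\le2k$ and $Q\ge4$,

$$\#\{\text{light nodes}\}>6(k+1)(\Delta+1)Q>K_0+(\Delta+1)+2(d+1). \tag{10}$$

**Lemma 2.** *Let $V\subseteq\mathcal P_{Q+1}$ be a complex subspace of dimension at least $d+2$. Let $\chi:V\to\mathcal P_{Q+1}$ be a linear map that is not multiplication by a rational function. For all but at most $K_0$ light nodes $i$, the functionals $u\mapsto(\chi u)(\lambda_i)$ and $u\mapsto u(\lambda_j)$, $j\in J_i$, are independent on $V$.*

*Proof.* There are $u_1,u_2\in V$ with $u_1\,\chi u_2\ne u_2\,\chi u_1$. Extend them to a vector $\mathbf u$ of $d+2$ independent elements of $V$, and apply Lemma 1 to the coefficients of $\mathbf u$ and $\chi\mathbf u$. At a nonexceptional node, $\mathbf u(\lambda_i)$ and $(\chi\mathbf u)(\lambda_i)$ are independent. Each of the at most $d$ further vectors $\mathbf u(\lambda_j)$ lies outside the span of the preceding ones, because the entries of $\mathbf u$ are independent and $\lambda_j$ is transcendental over all preceding data. ∎

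*Step 1: The limit is a Möbius function.* Let $U\subset\mathcal P_L$ be the hyperplane with $\kappa(U)=\mathcal K_{L-1}(\hat S,\hat x)$. Define $\phi:U\to\mathcal P_L$ by $\kappa(\phi u)=\hat S\kappa(u)$, so that

$$\kappa_i(\phi u)=\sum_{j\in J_i}\hat S_{ij}\,\kappa_j(u). \tag{11}$$

Maps on $U$ will be written in an integral basis that reduces to a basis of $\bar U$. Since $U+\phi U=\mathcal P_L$, the map $\phi$ is not scalar. Apply F3 to the span of $\phi$ and the inclusion. After replacing $\hat S$ by an affine transform, we may assume that $\phi$ is integral and that $\bar\phi$ is not scalar.

The functionals in (11) are dependent, so their reductions are too. By Lemma 2 and (10), $\bar\phi$ is multiplication by a nonconstant rational function $f_0/g_0$, written in lowest terms. Every element of $\bar U$ is then of the form $g_0w$, with both $g_0w$ and $f_0w$ in $\mathcal P_L$. Since $\dim\bar U=L-1$, it follows that

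$$\max(\deg f_0,\deg g_0)=1,\qquad\bar U=g_0\mathcal P_{L-1}.$$

*Step 2: Separating the remainder.* Choose $s\in\mathbb C[z]$ of degree $L-2$ and coprime to $g_0$. The hyperplane $U$ meets $s\mathcal P_2$, so it contains some $sg$ with $g=\gamma z+\delta$ integral and $\bar g\ne0$. From $s\bar g\in g_0\mathcal P_{L-1}$ we get $\bar g=g_0$ after scaling.

Compare $u\mapsto g\,\phi u$ with the multiplications by elements of $\mathcal P_2$. By F3, we can write

$$g\,\phi u=fu+\eta\,\psi u,\qquad f=\alpha z+\beta, \tag{12}$$

where either $\eta=0$, or $\psi:U\to\mathcal P_{L+1}$ is integral and $\bar\psi$ is not multiplication by an element of $\mathcal P_2$. The maps involved have independent reductions, so $f$ and $\eta$ are integral, $\bar f=f_0$ and $\bar\eta=0$.

If $\eta\ne0$, then $\bar\psi$ is not multiplication by any rational function $\rho$. Indeed, (12) gives $\psi(sg)\in g\mathcal P_L$, so we would have $\rho s\in\mathcal P_L$. Moreover, $\rho g_0=\bar\psi(g_0)$ would be a polynomial. Coprimality and $\deg s=L-2$ would force $\rho\in\mathcal P_2$, which is excluded.

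*Step 3: The remainder vanishes and the function is affine.* Let $i$ be a light node such that $g_0(\lambda_j)\ne0$ for all $j\in J:=J_i$. This excludes at most $\Delta+1$ nodes. If $\eta\neq0$, also exclude the exceptions of Lemma 2 for $\bar\psi$. By (10), more than $2(d+1)$ nodes remain.

Let $u\in U$ satisfy $\kappa_J(u)=0$. By (11), $\kappa_i(\phi u)=0$. Applying $\kappa$ to (12) and keeping the rows in $J$ gives

$$g(S_{JJ})\,\kappa_J(\phi u)+S_{JJ^c}\,\kappa_{J^c}(\gamma\,\phi u-\alpha u)=\eta\,\kappa_J(\psi u).$$

Multiply by the row vector $\zeta^\top=e_i^\top g(S_{JJ})^{-1}$, which is integral and reduces to $e_i^\top/g_0(\lambda_i)$. We obtain

$$\zeta^\top S_{JJ^c}\,\kappa_{J^c}(\gamma\,\phi u-\alpha u)=\eta\,\zeta^\top\kappa_J(\psi u). \tag{13}$$

Expand $g(S_{JJ})^{-1}$ in a Neumann series about its diagonal. The left side of (13) becomes a sum over the walks in the true graph $G$ that start at some $j\notin J$, then stay in $J$, and end at $i$. A walk of length $\ell$ contributes

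$$\gamma^{\ell-1}\cdot(\text{product of its edge weights})\cdot\kappa_j(\gamma\,\phi u-\alpha u)$$

times a factor of valuation zero. Such walks exist because $G$ is (strongly) connected.

Let $P_i$ be such a walk that minimizes the sum $\nu(P_i)$ of the exponents $\nu_e$. It is a path, of some length $\ell_i\le d+1$. Any path with $\ell$ edges has exponent sum in $(\ell,\ell+1)$, and this sum determines its edge set. Hence $P_i$ is the unique minimizer and also has minimal length. Let $j_i$ be its starting node.

We now choose $u$. By dimension, the reduction of $\{u\in U:\kappa_J(u)=0\}$ is

$$\{g_0w:\ w\in\mathcal P_{L-1},\ w(\lambda_j)=0\text{ for all }j\in J\}.$$

Since $|J|\le L-2$, we can choose an integral $u$ with $\bar u=g_0w$ and $w(\lambda_{j_i})\ne0$. If $\eta\ne0$, Lemma 2 allows us to require $(\bar\psi\bar u)(\lambda_i)\ne0$ as well, because two nonzero linear functionals are simultaneously nonzero somewhere.

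The polynomial $\gamma\,\phi u-\alpha u$ reduces to $(\bar\gamma\bar\beta-\bar\alpha\bar\delta)w$. The constant factor is nonzero because $f_0/g_0$ is nonconstant. As $\operatorname{val}\gamma\ge0$, the left side of (13) therefore has valuation

$$\nu(P_i)+(\ell_i-1)\operatorname{val}\gamma, \tag{14}$$

with the convention $0\cdot\infty=0$. If (14) is finite, the term of $P_i$ is the only one of least valuation. If it is infinite, every term vanishes.

Suppose that $\eta\ne0$. The right side of (13) has valuation $\operatorname{val}\eta$, so (14) takes the same finite value at every remaining node. For each of the $d+1$ possible lengths, this determines $\nu(P_i)$ and hence the edge set of $P_i$. That leaves at most two choices for the endpoint $i$. Thus at most $2(d+1)$ nodes remain, a contradiction.

Hence $\eta=0$. Then (14) must be infinite, which forces $\gamma=0$. So $\phi$ is multiplication by some $az+b$ with $a\neq0$. Write $\hat x=\kappa(q)$ with $q\in U$. Iterating $\phi$ gives $(az+b)^{L-1}q\in\mathcal P_L$, so $q$ is a nonzero constant and $U=\mathcal P_{L-1}$. This proves the assertion at the start of the appendix.

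*Step 4: Equality of the matrices.* Return to an arbitrary generic complex $(S,x)$. After an affine change of $\hat S$, we have $\hat SK=SK$ for $K=[x,Sx,\dots,S^{k+1}x]$, because $k+2\le L-1$.

We use the usual peeling argument for sparse matrix recovery (see, e.g., [8]). Suppose that any $k+2$ rows of $K$ are independent and that a graph $H$ has width at most $k+1$. Then $A\mapsto AK$ is injective on $\mathcal S_H$. Indeed, a nonzero $A\in\mathcal S_H$ has a nonzero row with at most $k+2$ nonzero entries. In the undirected setting, take the last nonzero row in a degeneracy order.

The matrix $SK$ and the matrices $AK$, with $A$ in the standard basis of $\mathcal S_{\hat G}$, are linearly dependent. This is a polynomial condition over $\mathbb Q$, so it holds for all $(S,x)$ on $G$. Suppose that an edge $e$ of $G$ is absent from $\hat G$. Specialize to $x=\mathbf 1$ and to a shift with distinct diagonal entries, a small nonzero weight on $e$, and no other edge weights. Any $k+2$ rows of $K$ are then independent, and the dependence contradicts injectivity for $H=\hat G+e$.

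Therefore $G\subseteq\hat G$. At the generic point, injectivity for $H=\hat G$ now gives $\hat S=S$. ∎
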